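\documentclass[preprint,3p,11pt,authoryear]{elsarticle}

\usepackage{amssymb,amsthm,mathtools}
\usepackage[colorlinks]{hyperref}
\usepackage[title]{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem*{notations}{Notations}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\leqdef}{\vcentcolon=}

\begin{document}

\begin{frontmatter}

\title{The refined continuity correction for the negative binomial distribution by a maximum principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Ouimet's refined continuity correction for the negative binomial distribution. The tail probabilities solve a three-term difference equation, the corrected normal tail nearly solves it, and a maximum principle bounds their difference. The only analytic tool is Taylor's formula. Two coefficients in the original statement are wrong, and we prove the theorem with the right ones. The error bound is stronger than the original one: it holds at every threshold, decays in the tails, and has an absolute constant. As an application, we recover the asymptotics of the median of a jittered negative binomial random variable.
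\end{abstract}

\begin{keyword}
continuity correction \sep negative binomial distribution \sep Gaussian approximation \sep maximum principle \sep median
\MSC[2020]{Primary: 62E20 Secondary: 60F05, 62E17}
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Let $r>0$, $p\in(0,1)$ and $q\leqdef 1-p$, and let $K$ have the $\mathrm{NegBin}(r,p)$ distribution,
\[
\PP(K=k)=P_{r,p}(k)\leqdef\frac{\Gamma(r+k)}{\Gamma(r)\,k!}\,q^rp^k,\quad k\in\N_0.
\]
Apart from having total mass one, the only property of this distribution that we use is
\begin{equation}\label{eq:recurrence}
k\,P_{r,p}(k)=p(r+k-1)\,P_{r,p}(k-1),\quad k\geq1.
\end{equation}

The main theorem of \citet[Theorem~1]{Ouimet} replaces the usual continuity correction $1/2$ by a cubic polynomial in the standardized threshold, so as to approximate $\PP(K\geq a)$ by a normal tail with error $\OO_p(r^{-3/2})$. It is derived there by summing a local limit theorem. Our objective is to obtain it directly from \eqref{eq:recurrence}. We need no local limit theorem, Stirling's formula or Fourier inversion, and no moment or tail estimate for $K$.

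The statement needs one repair. With the coefficients printed in \citet{Ouimet}, the error is of order $r^{-1}$, so the theorem is false as written. (Throughout, we refer to the arXiv version of that paper.) Section~\ref{sec:main} states the theorem with the correct coefficients and shows that the printed ones fail. The theorem on the jittered median \citep[Theorem~2]{Ouimet} is true as printed, and we deduce it in Section~\ref{sec:median}. The proof of the continuity correction is in Appendix~\ref{sec:proof}.

\begin{notations}
The standard normal density, distribution function and survival function are $\phi$, $\Phi$ and $\Psi$. We set
\[
\mu\leqdef\frac{rp}{q},\qquad h\leqdef\frac{q}{\sqrt{rp}},\qquad s\leqdef\frac{1+p}{2\sqrt{rp}},\qquad \delta_y\leqdef h(y-\mu),\qquad x_k\leqdef\delta_{k-1/2}.
\]
Thus $\mu$, $1/h$ and $2s$ are the mean, standard deviation and skewness of $K$, and the points $x_k$ form a grid of mesh $h$. Note that $h<(rp)^{-1/2}<2s$ and $s<(rp)^{-1/2}$. We write $u=\OO(v)$ if there are absolute constants $C$ and $\lambda_0\geq1$ such that $|u|\leq Cv$ whenever $rp\geq\lambda_0$. A subscript $p$ allows the constants to depend on $p$.
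\end{notations}

\section{A refined continuity correction}\label{sec:main}

We begin by rewriting \eqref{eq:recurrence} as a difference equation for the tail. It is a discrete version of $f''+xf'=0$, the differential equation solved by $\Psi$.

\begin{lemma}[Difference equation]\label{lem:equation}
Define
\begin{equation}\label{eq:L}
Lf(x)\leqdef\Big(1+sx+\frac{h^2}{4}\Big)\frac{f(x+h)-2f(x)+f(x-h)}{h^2}+(x+s)\,\frac{f(x+h)-f(x-h)}{2h}.
\end{equation}
For every function $f$ on the grid $\{x_k:k\in\N_0\}$ and every $k\geq1$,
\begin{equation}\label{eq:L.grid}
q\,Lf(x_k)=k\,\big[f(x_{k+1})-f(x_k)\big]+p(r+k-1)\,\big[f(x_{k-1})-f(x_k)\big].
\end{equation}
In particular, the tail $T(x_k)\leqdef\PP(K\geq k)$ satisfies $LT(x_k)=0$ for all $k\geq1$.
\end{lemma}

\begin{proof}
See Appendix~\ref{sec:proof}.
\end{proof}

\begin{remark}
The usual way to a refined continuity correction goes through an expansion of the distribution function. \citet{Ouimet}, following the binomial result of \citet{Cressie}, expands $\log P_{r,p}(k)$ by Stirling's formula, exponentiates, discards the mass outside a central window, compares sums with integrals, evaluates truncated Gaussian moments up to order six, and solves for the correction. \citet{DO} recently used the same scheme for the Skellam distribution. For integer $r$, one can instead start from the lattice Edgeworth expansion of \citet{Esseen}, in the form given by \citet{KM}, and transform it as in \citet{CF}. The work then lies in Esseen's Fourier estimates. That route leads to the polynomial in \eqref{eq:c} below, so we claim no novelty for the formula. A third approach to the tail uses asymptotics of the incomplete beta function; see \citet{GST}.

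Our proof expands neither the probabilities nor their sums. It substitutes the proposed answer into \eqref{eq:L}. The ideas behind it are classical. Passing from the ratio of consecutive probabilities to a differential equation goes back to \citet{Pearson}. The recurrence \eqref{eq:recurrence} also underlies Stein's method for this distribution \citep{BP}, and \citet{BDF} use Taylor expansions of Markov generators to approximate stationary laws to high order. Bounding the error of a difference scheme by a maximum principle and a barrier function is the method of \citet{Gerschgorin}. It is related to Petrovsky's upper and lower functions, with which \citet{Khintchine} proves the central limit theorem. We are not aware of an earlier use of this method for continuity corrections.
\end{remark}

Both weights in \eqref{eq:L.grid} are positive, so $L$ obeys a maximum principle. This gives the main result.

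\begin{theorem}[Refined continuity correction]\label{thm:main}
As $rp\to\infty$, uniformly for $p\in(0,1)$ and $a\in\N_0$,
\begin{align}
\sum_{k=a}^{\infty}P_{r,p}(k)&=\Psi(\delta_{a-c_{r,p}(a)})+\OO\bigg(\frac{(rp)^{-3/2}}{1+x_a^2}\bigg),\label{eq:upper}\\
\sum_{k=0}^{a}P_{r,p}(k)&=\Phi(\delta_{a+1-c_{r,p}(a+1)})+\OO\bigg(\frac{(rp)^{-3/2}}{1+x_{a+1}^2}\bigg),\label{eq:lower}
\end{align}
where $x_a=\delta_{a-1/2}$ and
\begin{equation}\label{eq:c}
c_{r,p}(a)\leqdef\frac12+\frac{1+p}{6q}\,(x_a^2-1)+\frac{1}{q\sqrt{rp}}\bigg\{-\frac{5+4p+5p^2}{72}\,x_a^3+\frac{1-p+p^2}{36}\,x_a\bigg\}.
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{sec:proof}.
\end{proof}

In particular, both errors are $\OO_p(r^{-3/2})$ for all $a\in\N_0$. Theorem~1 of \citet{Ouimet} asserts this rate in the bulk $|\delta_a|\leq\eta\,p^{1/2}r^{1/6}$, where $\eta\in(0,1)$, for a correction $c^{\star}_{r,p}$ that has $5+16p+17p^2$ and $1-4p-2p^2$ in place of $5+4p+5p^2$ and $1-p+p^2$. The change of coefficients cannot be avoided.

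\begin{corollary}[The printed coefficients fail]\label{cor:false}
Fix $p\in(0,1)$ and let $a=\lceil\mu+1/h\rceil$, which lies in the bulk for large $r$. Then
\[
\lim_{r\to\infty}r\,\Big\{\PP(K\geq a)-\Psi(\delta_{a-c^{\star}_{r,p}(a)})\Big\}=\frac{1+p}{4}\,\phi(1)>0.
\]
\end{corollary}

\begin{proof}
Subtracting the two corrections gives
\[
\delta_{a-c^{\star}_{r,p}(a)}-\delta_{a-c_{r,p}(a)}=\frac{1+p}{12\,r}\,(2x_a^3+x_a).
\]
Both terms on the left tend to $1$, as does $x_a$. Apply \eqref{eq:upper} and the mean value theorem.
\end{proof}

\begin{remark}
The discrepancy consists exactly of the two terms with the factor $p(1+p)/12$ in the last display of Appendix~A of \citet{Ouimet}. Deleting them gives \eqref{eq:c}. For a numerical illustration, take $r=10$, $p=1/2$ and $a=15$. The exact tail is $2579130/2^{24}\approx0.154$. The correction $c_{r,p}$ gives $0.153$, and $c^{\star}_{r,p}$ gives $0.144$.
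\end{remark}

\section{Application: the median of a jittered negative binomial random variable}\label{sec:median}

The median of an integer-valued random variable is an integer, so its distance to the mean oscillates as the mean grows. Bounds on this distance were given by \citet{Choi} for the Poisson distribution, and bounds on the negative binomial median by \citet{VW}. \citet{CR} showed that adding an independent uniform variable makes the difference converge in the Poisson case. They left the negative binomial case open, and \citet[Theorem~2]{Ouimet} settled it with an error $\OO_p(r^{-1})$. We follow his deduction from the continuity correction, and Theorem~\ref{thm:main} makes the dependence on $p$ explicit.

\begin{theorem}\label{thm:median}
Let $U\sim\mathrm{Uniform}(0,1)$ be independent of $K$. As $rp\to\infty$, uniformly for $p\in(0,1)$,
\[
\mathrm{Median}(K+U)-\frac{rp}{q}=\frac12-\frac{1+p}{6q}+\OO\Big(\frac{1}{rpq}\Big).
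\]
\end{theorem}

\begin{proof}
The claimed approximation to the median is $m\leqdef\mu+1/2-s/(3h)$. The distribution function $F$ of $K+U$ equals $\PP(K\leq a-1)$ at each integer $a$ and is affine between consecutive integers. If $a$ is an integer with $h|a-m|\leq3s$, then $x_a=\OO(s)$. Hence $a\geq1$ for large $rp$, and \eqref{eq:c} gives
\[
\delta_{a-c_{r,p}(a)}=x_a+\frac{s}{3}+\OO(s^3)=h(a-m)+\OO(s^3).
\]
Since $\Phi(y)=1/2+\phi(0)y+\OO(|y|^3)$, it follows from \eqref{eq:lower} that
\[
F(t)=\frac12+\phi(0)\,h(t-m)+\OO(s^3)
\]
at all these integers $t=a$. By interpolation, and because $h<2s$, the same holds for all real $t$ with $h|t-m|\leq s$. Thus $F(m-Cs^3/h)<1/2<F(m+Cs^3/h)$ for a large absolute constant $C$ and all small $s$. Finally, $s^3/h\leq1/(rpq)$.
\end{proof}

\begin{remark}
As the constants are absolute, we may let $p\to0$ in Theorem~\ref{thm:main} with $rp=\lambda$ fixed. This gives the continuity correction for $N_\lambda\sim\mathrm{Poisson}(\lambda)$, and the proof above then gives $\mathrm{Median}(N_\lambda+U)=\lambda+1/3+\OO(\lambda^{-1})$. The result of \citet{CR} is finer, since it identifies the term of order $\lambda^{-1}$.
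\end{remark}

\begin{appendices}

\section{Proof of the refined continuity correction}\label{sec:proof}

\begin{proof}[Proof of Lemma~\ref{lem:equation}]
Both sides of \eqref{eq:L.grid} vanish on constants, so it suffices to compare the coefficients of $f(x_{k\pm1})$. The coefficient of $f(x\pm h)$ in $q\,Lf(x)$ is
\[
\frac{q}{h^2}\Big[1+\Big(s\pm\frac h2\Big)\Big(x\pm\frac h2\Big)\Big].
\]
We have $q/h^2=\mu$, $s+h/2=h/q$ and $s-h/2=ph/q$. At $x=x_k$, the two coefficients are therefore $\mu+(k-\mu)=k$ and $\mu+p(k-1-\mu)=p(r+k-1)$. For $f=T$, the right-hand side of \eqref{eq:L.grid} is zero by \eqref{eq:recurrence}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Taking complements in \eqref{eq:upper} at $a+1$ gives \eqref{eq:lower}, so we prove \eqref{eq:upper}. Put
\[
z(x)\leqdef x-\frac{s}{3}(x^2-1)+\frac{s^2}{36}(7x^3-x)+\frac{h^2}{48}(x^3-x),\qquad G(x)\leqdef\Psi(z(x)),\qquad W(x)\leqdef\frac{1}{3+x^2}.
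\]
The identities $7(1+p)^2+3q^2=2(5+4p+5p^2)$ and $(1+p)^2+3q^2=4(1-p+p^2)$ show that $\delta_{a-c_{r,p}(a)}=z(x_a)$. We must therefore prove that $T-G=\OO(s^3W)$ on the grid. Recall that $s,h\leq1$ and $h<2s$. The estimates in Steps 1--3 are uniform in $x\in\R$.

\medskip\noindent
\emph{Step 1: Taylor's formula.}
Since $\frac{7}{12}u^2-\frac23u\geq-\frac{4}{21}$ for all real $u$,
\[
z'(x)=1-\frac{2s}{3}x+\frac{s^2}{36}(21x^2-1)+\frac{h^2}{48}(3x^2-1)\geq1-\frac{4}{21}-\frac1{36}-\frac1{48}>\frac12.
\]
So $z$ is increasing and $|z(x)|\geq|x|/2-1$. Consequently,
\begin{equation}\label{eq:decay}
\phi(z(x))\,R(x,s,h)=\OO(W(x))\quad\text{for each fixed polynomial }R.
\end{equation}
Every derivative of $G$ has this form. Hence both $f=G$ and $f=W$ satisfy $(1+|x|)f^{(j)}(y)=\OO(W(x))$ for $1\leq j\leq6$ and $|y-x|\leq1$. For these two functions, the difference quotients in \eqref{eq:L} equal $f''+h^2f^{(4)}/12$ and $f'+h^2f'''/6$, up to $\OO(h^4W/(1+|x|))$. Thus
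\begin{equation}\label{eq:Taylor}
Lf=(1+sx)f''+(x+s)f'+\frac{h^2}{12}\big(f^{(4)}+2xf'''+3f''\big)+\OO(s^3W).
\end{equation}

\medskip\noindent
\emph{Step 2: $W$ is a barrier.}
We have $W''+xW'=-2(x^4+3)W^3\leq-W/2$, because $4(x^4+3)-(3+x^2)^2=3(x^2-1)^2$. By \eqref{eq:Taylor}, for $s$ below an absolute constant,
\begin{equation}\label{eq:barrier}
LW=W''+xW'+\OO(sW)\leq-W/4.
\end{equation}

\medskip\noindent
\emph{Step 3: $G$ nearly solves the equation.}
Let $g\leqdef-G'=\phi(z)z'$. By \eqref{eq:Taylor}, $LG=-\phi(z)R+\OO(s^3W)$, where
\begin{equation}\label{eq:R}
R\leqdef z'\,\bigg\{(1+sx)\frac{g'}{g}+x+s+\frac{h^2}{12}\cdot\frac{g'''+2xg''+3g'}{g}\bigg\}
\end{equation}
is a polynomial in $(x,s,h)$. Write $\equiv$ for equality of formal power series in $(s,h)$ modulo terms of total degree at least $3$. Division by $z'$ is allowed, since its constant term is $1$. From the definition of $z$,
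\begin{align*}
zz'&\equiv x-s\Big(x^2-\frac13\Big)+s^2\Big(x^3-\frac{5x}{18}\Big)+\frac{h^2}{24}(2x^3-x),\\
\frac{z''}{z'}&\equiv-\frac{2s}{3}+\frac{13s^2}{18}x+\frac{h^2}{8}x,
\end{align*}
and so
\[
\frac{g'}{g}=\frac{z''}{z'}-zz'\equiv-x+s(x^2-1)-s^2(x^3-x)-\frac{h^2}{12}(x^3-2x).
\]
Multiplying by $1+sx$ gives
\[
(1+sx)\frac{g'}{g}+x+s\equiv-\frac{h^2}{12}(x^3-2x).
\]
The last fraction in \eqref{eq:R} is multiplied by $h^2$, so only its value at $s=h=0$ matters. There $g=\phi$, and the value is $(3x-x^3)+2x(x^2-1)-3x=x^3-2x$. Hence $R\equiv0$, that is, every monomial of $R$ has degree at least $3$ in $(s,h)$. By \eqref{eq:decay},
\begin{equation}\label{eq:residual}
LG=\OO(s^3W).
\end{equation}

\medskip\noindent
\emph{Step 4: The maximum principle.}
At the left end of the grid, $T(x_0)=1$ and $x_0<-\sqrt{rp}<-1/(2s)$, so
\[
0\leq T(x_0)-G(x_0)=\Phi(z(x_0))\leq\Phi(1-|x_0|/2)=\OO(|x_0|^{-5})=\OO(s^3W(x_0)).
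\]
By this bound, Lemma~\ref{lem:equation}, \eqref{eq:barrier} and \eqref{eq:residual}, there is an absolute constant $M$ such that, for either choice of sign, the function $E\leqdef\pm(T-G)-Ms^3W$ satisfies
\[
E(x_0)\leq0\qquad\text{and}\qquad LE(x_k)>0\quad\text{for all }k\geq1.
\]
Also $E(x_k)\to0$ as $k\to\infty$, since $T$, $G$ and $W$ all tend to $0$. If $E$ were positive somewhere on the grid, it would attain its maximum at some $x_k$ with $k\geq1$. Then \eqref{eq:L.grid} would give $LE(x_k)\leq0$, a contradiction. Therefore $|T-G|\leq Ms^3W$ on the grid.
\end{proof}

\end{appendices}

\end{document}
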